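# A Short Proof of the Ushakov–Ushakov Inequality for the Mean Integrated Squared Error of Multivariate Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ushakov and Ushakov (2009) bounded the MISE of a multivariate kernel density estimator by its asymptotic approximation minus an explicit positive term. The kernel is a symmetric, square integrable probability density, the density to be estimated has square integrable second derivatives, and both have finite second moments. We give a short self-contained proof under the same assumptions. The subtracted term comes from a single line, in which the mean of the estimator is integrated against a Gaussian function. This also improves the constant in every dimension.

*Key words:* Kernel density estimation, bandwidth matrix, mean integrated squared error, finite-sample bound, Jensen's inequality

## 1. Introduction

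The bandwidth of a kernel density estimator is commonly chosen by minimizing AMISE, the large-sample approximation to the mean integrated squared error (MISE). It is therefore useful to know how the two quantities compare for a fixed sample size. In dimension one, for nonnegative symmetric kernels and under the usual smoothness conditions, AMISE overestimates MISE, often considerably (Marron and Wand, 1992; Wand and Jones, 1995). Univariate upper bounds lying between the two were given by Glad et al. (2007).

Ushakov and Ushakov (2009, Theorem 1) obtained such a bound in every dimension and for every bandwidth matrix. Their proof is the only one we know. It expresses MISE through the empirical characteristic function and estimates two of the resulting integrals by a theorem from Ushakov (1999). The bias integral is then identified through a fourfold sum. The negative term, which is what improves on AMISE, is obtained by truncating a Fourier integral to an ellipsoid and integrating a quadratic function over that ellipsoid.

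In this work the negative term is estimated without the Fourier transform. It equals $-n^{-1}\int g^2$, where $g$ is the mean of the estimator. Since $g$ is a probability density with a known covariance matrix, the Jensen and Cauchy–Schwarz inequalities bound this integral at once. The empirical characteristic function, the quoted theorem, the fourfold sum and the ellipsoid all drop out, and the only integral to be evaluated is the Gaussian one.

The ingredients are classical. For the bias we keep the idea of Ushakov and Ushakov (2009), reduced to the inequality $1-\cos u\le u^2/2$; its univariate form appears in Hjort and Ushakov (1999). The lower bound for $\int g^2$ is a known consequence of the maximum entropy property of the normal law (see Cover and Thomas, 2006), although our derivation does not use entropy. Its sharp form is due to Costa et al. (2003). What we contribute is the use of this bound in the present problem, which both shortens the proof and strengthens the result.

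## 2. Main result

Consider a sample $X_1,\dots,X_n$ of independent observations from a density $f$ on $\mathbb R^d$. The kernel $K$ is a probability density with $K(-x)=K(x)$, and the bandwidth matrix $H$ is symmetric and positive definite. Writing $|H|$ for the determinant, put

$$K_H(x)=|H|^{-1/2}K(H^{-1/2}x),\qquad f_n(x)=\frac1n\sum_{j=1}^nK_H(x-X_j).$$

All integrals are over $\mathbb R^d$ unless limits are shown. We write $R(u)=\int u^2$, so that $\mathrm{MISE}=\mathrm E\,R(f_n-f)$. The conditions are those of Ushakov and Ushakov (2009).

(i) The second order partial derivatives of $f$ exist and belong to $L^2$.

(ii) $K$ belongs to $L^2$ and has finite second moments.

Let $S(x)$ be the Hessian matrix of $f$, and let $\Sigma_K$ and $\Sigma_f$ be the covariance matrices of $K$ and $f$. As in the original theorem, $\Sigma_f$ is assumed to exist wherever it appears. Set

$$A=H^{1/2}\Sigma_KH^{1/2},\qquad \Sigma=2(\Sigma_f+A),$$

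$$\mathrm{AMISE}=\frac14\int \mathrm{tr}^2\big(AS(x)\big)\,dx+\frac{R(K)}{n|H|^{1/2}}.$$

**Theorem 1.** *Assume* (i) *and* (ii)*, and let $f$ have finite second moments. Then, for all $n$ and $H$,*

$$\mathrm{MISE}\le \mathrm{AMISE}-\frac{(\pi e)^{-d/2}}{n|\Sigma|^{1/2}}<\mathrm{AMISE}-\frac{C(d)}{n|\Sigma|^{1/2}},\tag{1}$$

*where $C(d)=[2^{d-1}\pi^{d/2}(d+2)\Gamma(d/2+1)]^{-1}$.*

The inequality between the two outer expressions is Theorem 1 of Ushakov and Ushakov (2009).

**Proof.** Let $Y$ be independent of $X_1$ with density $K_H$, so that $\mathrm EYY^T=A$. Then $Z=X_1+Y$ has density $g=K_H*f=\mathrm Ef_n$ and covariance matrix $\Sigma/2$, which is nonsingular because $Z$ has a density. Since $n\operatorname{Var}f_n=K_H^2*f-g^2$, integrating the squared bias and the variance gives

$$\mathrm{MISE}=R(f-g)+\frac{R(K)}{n|H|^{1/2}}-\frac{R(g)}{n}.\tag{2}$$

Let $\varphi$ be the characteristic function of $f$. As $Y$ is symmetric, the Fourier transform of $f-g$ is $\varphi(t)\,\mathrm E(1-\cos t^TY)$. That of $-\frac12\mathrm{tr}(AS)$ is $\varphi(t)\,\frac12t^TAt=\varphi(t)\,\mathrm E\frac12(t^TY)^2$. Since $0\le1-\cos u\le u^2/2$, the first transform is at most the second in modulus, and Plancherel's theorem gives

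$$R(f-g)\le\frac14\int\mathrm{tr}^2\big(AS(x)\big)\,dx.\tag{3}$$

Now put $q(x)=(x-\mathrm EZ)^T\Sigma^{-1}(x-\mathrm EZ)$, so that $\mathrm E\,q(Z)=\mathrm{tr}(\Sigma^{-1}\Sigma/2)=d/2$. By the Jensen and Cauchy–Schwarz inequalities,

$$e^{-d/2}\le\Big(\int g\,e^{-q/2}\Big)^2\le R(g)\int e^{-q}=R(g)\,\pi^{d/2}|\Sigma|^{1/2}.\tag{4}$$

Substituting (3) and (4) into (2) proves the first inequality in (1). The second holds because $1/C(d)=(4\pi)^{d/2}\,\Gamma(d/2+2)>(\pi e)^{d/2}$. ∎

**Remark.** Condition (i) enters only through the rule that $\partial_i\partial_jf$ has Fourier transform $-t_it_j\varphi(t)$, which the original proof also uses. This rule is standard for derivatives in the sense of distributions. For completeness, we check that ordinary derivatives satisfying (i), even discontinuous ones, are of this kind.

A function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). By Fubini's theorem this applies to $\partial_jf$ on almost every line parallel to the $j$-th unit vector $e_j$. Hence, almost everywhere,

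$$\partial_jf(x)=f(x+e_j)-f(x)-\int_0^1(1-s)\,\partial_j^2f(x+se_j)\,ds,$$

and so $\partial_jf$ is locally integrable. The same theorem now justifies integration by parts against a test function on almost every line parallel to an axis, first for $f$ and then for $\partial_jf$.

## 3. Some special cases

Relations (2) and (3) do not involve the moments of $f$, and $R(g)>0$ for any density $g$. This gives the following.

**Corollary.** *Under* (i) *and* (ii) *alone, $\mathrm{MISE}<\mathrm{AMISE}$ for all $n$ and $H$.*

If $\Sigma_K=\mu I$, then $A=\mu H$, and AMISE takes the familiar form given by Wand and Jones (1995).

Next let each coordinate have its own bandwidth $h_j>0$, and write $\sigma_j^2$ for the $j$-th diagonal entry of $\Sigma_f$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $H=\mathrm{diag}(h_1^2,\dots,h_d^2)$ and $\Sigma_K=\mathrm{diag}(\mu_1,\dots,\mu_d)$. Then*

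$$\mathrm{MISE}\le\frac14\int\Big(\sum_{j=1}^d\mu_jh_j^2\,\partial_j^2f\Big)^2+\frac{R(K)}{nh_1\cdots h_d}-\frac1n\prod_{j=1}^d\big[2\pi e(\sigma_j^2+\mu_jh_j^2)\big]^{-1/2}.$$

**Proof.** Here $A=\mathrm{diag}(\mu_jh_j^2)$. By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Thus $|\Sigma|\le\prod_j2(\sigma_j^2+\mu_jh_j^2)$, and it remains to apply (1). ∎

Taking $h_1=\dots=h_d$ covers the case of a single bandwidth. Some powers of $h_j$ and of $2$ appear to be misprinted in the corresponding Theorems 3 and 4 of Ushakov and Ushakov (2009); those above are the ones that follow from (1).

## 4. Examples

Two examples show how much is lost in (4). Neither is needed for the proof of Theorem 1.

**#1. Normal.** If $f$ and $K$ are normal, then so is $g$, and $R(g)=(2\pi)^{-d/2}|\Sigma|^{-1/2}$. The first bound in (1) therefore recovers the fraction $(2/e)^{d/2}$ of the negative term in (2). This is 86% for $d=1$ and 74% for $d=2$, against 53% and 25% with the constant $C(d)$.

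**#2. Epanechnikov.** This density determines the best constant in (1). Its extremal property is the order two case of the result of Costa et al. (2003) on Rényi entropy. The short argument below is essentially that of Johnson and Vignat (2007), who follow Lutwak et al. (2005).

Put $a=d/2+2$ and $w=\max(1-q/a,\,0)$. In polar coordinates one finds

$$\int w=\frac{(\pi a)^{d/2}|\Sigma|^{1/2}}{\Gamma(a)},\qquad\int w^2=\frac2a\int w.$$

Moreover, $\int gw\ge1-\mathrm E\,q(Z)/a=2/a$. Using $w$ in place of $e^{-q/2}$ in the Cauchy–Schwarz step of (4), we get

$$R(g)\ge\frac{C^*(d)}{|\Sigma|^{1/2}},\qquad C^*(d)=\frac{2\,\Gamma(a)}{\pi^{d/2}a^{a-1}}.$$

Hence the first inequality in (1) holds with $C^*(d)$ in place of $(\pi e)^{-d/2}$.

No larger constant is valid for all $f$ and $H$ in Theorem 1. To see this, take $q(x)=x^Tx$ and $f_0=w/\int w$. Then $R(f_0)=C^*(d)$. Also $\int wf_0=2/a$, which means that $\int qf_0=d/2$, so by spherical symmetry $f_0$ has covariance matrix $I/2$.

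Let $f$ be the convolution of $f_0$ with the $N(0,\varepsilon I)$ density. It satisfies (i) and has finite second moments. Fix $n$ and $K$, and take $H=h^2I$. Convolution with a probability density does not increase the $L^2$ norm, so $R(g)\le C^*(d)$. If the inequality holds with a constant $c$, then (2) gives

$$\frac{c}{|\Sigma|^{1/2}}\le n(\mathrm{AMISE}-\mathrm{MISE})\le C^*(d)+\frac{nh^4}{4}\int\mathrm{tr}^2(\Sigma_KS).$$

Let $h\to0$ and then $\varepsilon\to0$. Since $\Sigma\to I$, we obtain $c\le C^*(d)$.

The three constants are compared in Table 1.

| $d$ | $C(d)$ | $(\pi e)^{-d/2}$ | $C^*(d)$ |
|---|---|---|---|
| 1 | 0.212 | 0.342 | 0.379 |
| 2 | 0.0398 | 0.117 | 0.141 |
| 3 | 0.00675 | 0.0401 | 0.0521 |
| 5 | 0.000154 | 0.00469 | 0.00688 |

*Table 1: The original constant, the constant of Theorem 1, and the best constant.*

## 5. Conclusions

The Ushakov–Ushakov inequality follows from the bias–variance decomposition (2) and the two elementary estimates (3) and (4). The second estimate uses nothing about the mean of the estimator except that it is a density with covariance matrix $\Sigma/2$. With no further assumptions, it multiplies the original correction to AMISE by $(4/e)^{d/2}\,\Gamma(d/2+2)$. The range of approximations between AMISE and the upper bound, which Ushakov and Ushakov (2009) proposed for use in bandwidth selection, widens by the same factor.
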